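# Separating Direct and Indirect Algorithms for Stationary Equilibria under Parallel Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether direct (model-free) algorithms can learn from as little experience as indirect (model-based) ones. For Markov decision processes they essentially can. We show that they cannot when the goal is a stationary $\epsilon$-equilibrium, valid from every state, of a general-sum stochastic game.

We work in the parallel sampling model of Kearns and Singh. Fix a discount factor of at least $1/20$, let $1/\epsilon$ and the number of states $N$ be polynomially related, and ignore logarithms. In two-player turn-based games with two actions per state, every learner with $s$ bits of memory needs $(N/s)\cdot\min\{N,1/\epsilon^2\}\cdot N/\epsilon^2$ transitions. An indirect algorithm with an exact equilibrium solver needs only $N/\epsilon^2$. Direct algorithms, whose memory is nearly linear in $N$, therefore need $N/\epsilon^4$ transitions when $\epsilon\ge N^{-1/2}$. For smaller $\epsilon$ they need $N^2/\epsilon^2$, enough to learn the entire transition model.

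With three actions and discount factor $1/20$, the same gap appears on a single trajectory of the uniformly random policy. The lower bounds do not cover learners that choose which state-action pairs to sample.

## 1 Introduction

A reinforcement learner can keep its experience as a model and plan later, or it can fold each observation into a table of values and discard it. Kearns and Singh [1] gave a framework for comparing these *indirect* and *direct* approaches on the same experience. In Markov decision processes (MDPs) they found that both need a number of transitions nearly linear in the number of states, far fewer than an accurate model requires.

Later work confirmed this parity. The minimax rate is attained by indirect algorithms [2, 3], and also by direct ones unless $\epsilon$ is large [4, 5]; see [6] for recent work on the remaining range. For small $\epsilon$, the parity extends to turn-based zero-sum games [7]. The separation of Sun et al. [8] instead limits how a learner may observe states. For general-sum games, Q-values do not determine a stationary equilibrium [9], but this does not rule out algorithms that keep a few other tables.

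We prove that the parity fails for two players with general payoffs, even at a fixed discount factor. Our main result is a trade-off between memory and experience that holds for every learner in the model of [1], whatever it stores and however much it computes. To complete the separation, we give an indirect algorithm that attains the single-agent rate in every game. That rate is stated in [10] for every equilibrium of the empirical model, but Section 4 shows that the statement cannot hold in that generality.

The proofs use ideas from several sources. The information argument follows Shamir [11] and Steinhardt and Duchi [12]. Circuits were embedded in turn-based games in [13, 14]. We use the purification and majority device of [15] and a planar construction in the spirit of [16]. Comparing nearby instances of a total search problem is the idea behind critical block sensitivity; see [17].

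Our algorithm draws on multiplicative weights [18] and description-length arguments [19] from adaptive data analysis. The bound of [20] in that setting is cubic in the inverse accuracy, and this is necessary for mechanisms that must also agree with their sample [21]. We obtain a quadratic rate by having a chain of samples correct one another.

## 2 Stochastic Game Basics

A game $M$ has $N$ states, $K$ players, and at most $A$ joint actions per state. Joint action $a$ at state $i$ pays player $k$ a known reward $r^k(i,a)\in[0,1]$. The next state has an unknown distribution $P_{ia}$. The discount factor is $\gamma$, and $H=1/(1-\gamma)$. The game is *turn-based* if each state has one owner, who alone chooses the action there.

A *stationary profile* $\pi$ gives each player a distribution over its actions at each state. Let $V^k_\pi(i)$ be player $k$'s expected discounted return from $i$. The profile is an *$\epsilon$-equilibrium* if no player, from any start state, can gain more than $\epsilon$ by switching to any other strategy. Exact stationary equilibria always exist [22].

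We will often use the following consequence of deviating for one step. Suppose that in an $\epsilon$-equilibrium the owner of a state has two actions whose Q-values under $\pi$ differ by $d$. Then the worse action has probability at most $\epsilon/d$.

For a measure $\mu$ and a function $f$, write $\mu(f)=\sum_x\mu(x)f(x)$. Total variation distance is denoted by TV. The notation $\tilde O,\tilde\Omega$ hides polylogarithmic factors.

## 3 Parallel Sampling with Bounded Memory

One call to the sampler $\mathrm{PS}(M)$ of [1] returns a next state from $P_{ia}$ for every pair $(i,a)$. We take all these draws to be independent. Thus $m$ calls supply up to $mNA$ transitions.

A learner has *$s$ bits of memory* if it is in one of at most $2^s$ states between calls. Its next state may be any function of its current state, the result of the call, the time, the rewards and its random coins. Its output may be any function of its final state, the rewards and its coins. Computation, scratch space and randomness are free.

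Following [5, 23], we distinguish the two approaches by their memory. A learner is *direct* if $s=\tilde O(NAK)$.

## 4 The Learning Algorithms

**Direct algorithms.** Our lower bound treats the whole class at once. It includes tabular Q-learning and its phased, variance-reduced and multi-agent variants, as well as tabular actor-critic methods, when entries are stored to logarithmic precision.

**The empirical model.** The standard indirect algorithm solves the empirical game, and this can fail. Suppose player 1 can take reward $\gamma/2$ and end the game, or move to one of $n$ leaves uniformly at random. At each leaf, player 2 decides whether player 1 receives reward 1, and the game ends. Player 2 never receives anything.

In the empirical game it is an equilibrium for player 2 to pay at exactly the sampled leaves and for player 1 to move on. In the true game player 1 then loses at least $\gamma/4$ whenever $m\le n/4$. An equilibrium can thus overfit the sample.

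**Indirect algorithm.** We check the model against its own equilibrium values and repair it until the checks pass. For a sufficiently large absolute constant $C$, set

$$\ell=\Big\lceil C\log\frac{2NAKH^2}{\epsilon\delta}\Big\rceil,\quad \eta=\frac{\epsilon}{8H},\quad \theta=\frac{\eta}{24\ell},\quad \tau=\frac{\eta^2}{120\ell^2H},\quad \kappa=\frac{\tau}{100N},\quad n=\Big\lceil\frac{100\ell^3}{\tau}\Big\rceil .$$

Make $\ell n$ calls and divide them into $\ell$ batches of size $n$. For each pair $(i,a)$, which we suppress from the notation, let $Y_j$ be the empirical distribution of batch $j$, and put $Y_0=0$. Keep functions $h_1,\dots,h_\ell$ on the states, initially zero. They define

$$\xi_j(x)=\kappa e^{\ell^2h_j(x)},\qquad \mu(x)=\sum_{j=1}^{\ell}e^{h_{j+1}(x)+\dots+h_\ell(x)}\xi_j(x),\qquad \widehat P_{ia}=\mu/\mu(1).$$

To *test* a function $\phi$ with $|\phi|\le1/(12\ell)$, put $\phi_\ell=\phi$ and $\phi_{j-1}=e^{h_j}(e^{\phi_j}-1)$. Level $j$ *passes* if

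$$Y_j(\phi_j)\le Y_{j-1}(\phi_{j-1})+\xi_j(e^{\phi_j}-1)+\tau. \tag{1}$$

After all levels have been checked, each level that failed adds $\phi_j/\ell^2$ to $h_j$.

The algorithm repeats the following round.

1. Compute a stationary equilibrium $\pi$ of the game with transitions $\widehat P$, together with its values $\widehat V^k$. Any exact solver that sees the data only through $\widehat P$ may be used.
2. For every pair and every player, put $f=(\widehat V^k-\widehat P_{ia}(\widehat V^k))/H$. Test $\theta f$, $-\theta f$ and $-12\ell\theta^2f^2$ at that pair.
3. If no level failed anywhere in this round, output $\pi$.

## 5 Bounds on Transitions and Memory

**Theorem 1** *There are absolute constants $c,C>0$ for which the following hold.*

- *(Lower bound.) Let $\gamma\ge1/20$ and $0<\epsilon\le H$. Put $\Lambda=\lceil C\log(NH^2/\epsilon)\rceil$, and suppose that $N\ge2$ and $\min\{N,H^2/\epsilon^2\}\ge\Lambda^6$. There is a family of two-player turn-based games with $N$ states, two actions per state and common rewards, with this property. If a learner with $s\ge1$ bits makes $m$ calls to $\mathrm{PS}(M)$ and outputs a stationary $\epsilon$-equilibrium with probability at least $2/3$ on each member, then*

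$$m\ \ge\ \frac{c}{\Lambda^{11}}\cdot\frac{H^3}{\epsilon^2}\cdot\frac Ns\cdot\min\Big\{N,\frac{H^2}{\epsilon^2}\Big\}. \tag{2}$$

- *(Upper bound.) For every game, every $0<\epsilon\le H$ and every $0<\delta<1$, the indirect algorithm halts. It makes $O(\ell^6H^3/\epsilon^2)$ calls and outputs a stationary $\epsilon$-equilibrium with probability at least $1-\delta$.*

The upper bound matches the minimax rate for MDPs [2] up to logarithms. To read the two bounds together, fix $\gamma$, take $K=A=2$, and ignore logarithms.

First, the two approaches converge at different rates. Indirect learning takes $1/\epsilon^2$ calls, whereas direct learning takes at least $1/\epsilon^4$ when $\epsilon\ge N^{-1/2}$.

Second, when $\epsilon\le N^{-1/2}$, a direct learner needs $N/\epsilon^2$ calls. That many suffice to estimate every $P_{ia}$ to within $\epsilon$ in total variation. The traditional case for direct methods is that they avoid the cost of an accurate model. Here they must pay that cost, and the indirect method avoids it.

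Third, the theorem determines the memory needed for sample-optimal learning. By (2) it is at least $N\min\{N,1/\epsilon^2\}$ bits. The indirect algorithm achieves this by storing either its samples or their counts.

We do not know whether direct algorithms can attain (2) on all games. We also make no claim of computational efficiency, since the solver faces a PPAD-hard problem [13, 14].

We prove the lower bound first. We hide a matching in the transition probabilities, so that every approximate equilibrium reveals its one unmatched vertex. A learner with little memory cannot notice the deletion of a random edge. But two matchings with different unmatched vertices can become identical after one deletion from each.

**Fixing the discount factor.** We build a base game with discount factor $\gamma_0=1/20$ and then slow it down. In the slowed game, each action follows its base transition with probability $q=(1-\gamma)/(19\gamma)\le1$, and otherwise leaves the state unchanged.

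By the Bellman equations, slowing multiplies the values of every stationary profile by $19H/20$. Best responses may be taken stationary. So an $\epsilon$-equilibrium of the slowed game is an $\epsilon_0$-equilibrium of the base game, where $\epsilon_0=20\epsilon/(19H)$.

Put $\alpha=2000\epsilon_0$. Let $J$ be the largest power of two not exceeding $\min\{N,\alpha^{-2}\}/\Lambda^5$, and set

$$D=J/2-1,\qquad w=\log_2J,\qquad R=\lfloor N/\Lambda^2\rfloor .$$

For large $C$, the hypotheses give $\epsilon_0\le10^{-4}$, $J\ge4$ and $R\ge2$.

**Threshold units.** The base game consists of *units* and an absorbing terminal state with no rewards. A unit $g$ has a threshold $t\in[0,1]$ and a distribution $p$ over its input units. It may be marked *inverting*. It occupies two states $g_1,g_2$, owned by players 1 and 2 respectively. Each offers the actions *stop*, which leads to the terminal state, and *go*.

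- At $g_1$, stopping pays player 1 the amount $\gamma_0t$. Going leads to $f_2$ for an input $f\sim p$. Player 2 receives 1 when the action is *stop*, or when it is *go* if the unit is inverting.
- At $g_2$, stopping pays 1 to player 1 and $\gamma_0/2$ to player 2. Going leads to $g_1$.

All other rewards are zero. The *signal* $z_g$ is the probability of stopping at $g_2$. It is *clean*, with value 0 or 1, if it is within $100\epsilon_0$ of that value. A *copying* unit is a non-inverting unit with one input and threshold $1/2$.

**Lemma 1** *Fix an $\epsilon_0$-equilibrium and a unit $g$, and let $W=\sum_fp(f)V^1(f_2)$.*

*(a) If $|W-t|\ge80\epsilon_0$, then $z_g$ is clean. Its value is 1 exactly when $W>t$, or the reverse if $g$ is inverting.*

*(b) If $\sum_fp(f)z_f$ differs from $t$ by at least $0.02$, the same conclusion holds with this sum in place of $W$.*

*(c) If $g$ copies a clean input, then $V^1(g_2)$ is within $200\epsilon_0$ of 1 when the value is 1, and of $\gamma_0^2/2$ when it is 0.*

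*Proof.* Let $a$ be the probability of the action at $g_1$ that pays player 2. The Bellman equations give

$$z_g\le V^1(g_2)\le\min\{1,z_g+\gamma_0^2\},\qquad a\le V^2(g_1)\le a+2\gamma_0^2 .$$

The Q-values at $g_1$ differ by $\gamma_0|W-t|$, so in (a) the worse action has probability at most $1/4$. Then $V^2(g_1)$ is at distance at least $1/5$ from $1/2$, on the appropriate side. The Q-values at $g_2$ therefore differ by at least $1/100$, which proves (a).

Part (b) follows because $0.02-\gamma_0^2\ge80\epsilon_0$. In (c) we have $|W-t|\ge0.4$, so the worse action at $g_1$ has probability at most $50\epsilon_0$. Substitute this into $V^1(g_2)=z_g+(1-z_g)\gamma_0V^1(g_1)$. ∎

By (b), units compute NOT, AND and OR of clean signals, using uniform input weights and thresholds $1/2$, $3/4$ and $1/4$. We need two more devices.

A *majority* unit has five equally weighted inputs and threshold $1/2$. If three inputs are clean and agree, its signal is clean with their value.

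A *splitter* is five units with one common input and thresholds $1/6,\dots,5/6$. At most one of its outputs is unclean, whatever the input. If the input is clean, all five copy it. By induction on depth, the outputs of a tree of splitters have the same two properties.

**Hiding a table.** Consider a table with $J$ addresses, each holding $w$ bits. An *encoding* $b$ of the table is an array of signs $b^{i,k}_d$, for shares $i\le R$, bit positions $k\le w$ and addresses $d$. We require that $\prod_ib^{i,k}_d=-1$ exactly when bit $k$ at address $d$ is 1.

Identify addresses with $\{0,1\}^w$, and let $\chi_d(j)=(-1)^{\langle d,j\rangle}$. For each $(i,k)$ and each $j\in\{0,1\}^w$, define

$$\beta^{i,k}_j=\alpha\sum_db^{i,k}_d\chi_d(j),\qquad \bar\beta^{i,k}_j=\mathbf E\,\mathrm{clip}\big(\beta^{i,k}_j+Z/\sqrt\Lambda\big). \tag{3}$$

Here $Z$ is standard Gaussian, and clip truncates to $[-1,1]$.

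Call $b$ *regular* if all $|\beta^{i,k}_j|\le1/2$. In that case $|\bar\beta^{i,k}_j-\beta^{i,k}_j|\le e^{-\Lambda/8}\le\alpha/2$. In a uniformly random encoding of any table, each vector $b^{i,k}$ is uniform. Since $\alpha^2J\le\Lambda^{-5}$, Hoeffding's inequality and a union bound show that such an encoding is regular with probability at least $0.99$.

A *lookup circuit* takes an address $d$ as input. It has $2J$ copying units, called leaves and indexed by $(j,\zeta)$ with $\zeta=\pm1$. Boolean gates set leaf $(j,\zeta)$ to 1 exactly when $\zeta=\chi_d(j)$. For each $(i,k)$ there is a non-inverting *reader* unit whose inputs are the leaves, with

$$p(j,\zeta)=\frac{1+\zeta\bar\beta^{i,k}_j}{2J},\qquad t=\frac{1+\gamma_0^2/2}{2}.$$

Suppose the address is clean and $b$ is regular. By Lemma 1(c), the reader's $W-t$ is within $200\epsilon_0$ of

$$\frac{1-\gamma_0^2/2}{2}\cdot\frac1J\sum_j\bar\beta^{i,k}_j\chi_d(j).$$

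By orthogonality of the characters, the last average is within $\alpha/2$ of $\alpha b^{i,k}_d$. Lemma 1(a) now shows that the reader cleanly reports $b^{i,k}_d$.

Each reader's signal passes along a private chain of $\Lambda$ copying units, which we will need in Section 6. Parity circuits then recover the table entry. The readers' transitions are the only part of the game that depends on $b$.

**Forcing an equilibrium to find the unmatched vertex.** Take left vertices $u\in\{1,\dots,D+1\}$ and right vertices $v\in\{1,\dots,D\}$. The table describes a matching. Each vertex has its own address, holding its partner, or 0 if it has none. The remaining address holds 0. A matching is *full* if it covers every right vertex. It then misses exactly one left vertex $u^*$.

Write $[z]=\min\{1,\max\{0,z\}\}$. On the rectangle $[0,D]\times[0,D+1]$, define

$$\Theta(x,y)=\Psi(x,y)+\sum_{(u,v)\text{ matched}}[v-x]\,[u-y].$$

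Here $\Psi$ is the bilinear function with values $\frac18-D,\ \frac38,\ \frac58,\ \frac78$ at the corners $(0,0)$, $(D,0)$, $(D,D+1)$, $(0,D+1)$.

Each vertex lies in at most one edge, so $\Theta$ is 3-Lipschitz in $x$ and 2-Lipschitz in $y$. A term of the sum is an integer unless $u=\lceil y\rceil$ or $v=\lceil x\rceil$. Hence two lookups determine $\Theta(x,y)$ modulo 1.

For a full matching, the sum is $D-x$ on the bottom side and $D+1-y-[u^*-y]$ on the left side. It vanishes on the other two sides. Therefore

$$\Theta(x,0)\in[\tfrac18,\tfrac38],\quad \Theta(D,y)\in[\tfrac38,\tfrac58],\quad \Theta(x,D+1)\in[\tfrac58,\tfrac78],\quad \Theta(0,y)+[u^*-y]\in[\tfrac78,\tfrac98]. \tag{4}$$

Give each point two binary labels. The *$x$-label* is 1 when $\Theta\in[-\frac14,\frac14)$ modulo 1. The *$y$-label* is 1 when $\Theta\in[0,\frac12)$ modulo 1.

The game is the following cyclic circuit.

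1. Two majority units $F_x,F_y$ feed trees of splitters, from which we take $32D$ and $32(D+1)$ outputs respectively. Call these the $x$-digits and $y$-digits.
2. Each digit feeds one more splitter, which sends one output to each of five *evaluators*.
3. Each evaluator counts the ones among its inputs of each kind and divides by 32, obtaining a point $(x,y)$. It computes the labels of that point, using two lookup circuits of its own.
4. The five $x$-labels feed $F_x$, and the five $y$-labels feed $F_y$.

The arithmetic involves rationals with $O(\log J)$ bits. So the circuit has $O((J+R\Lambda)\log J)$ states, which is at most $N$ for large $C$. Pad it with terminal states and slow it down. Call the result $M_b$. The family in the theorem consists of the games $M_b$ for regular encodings of full matchings.

**Lemma 2** *There is a fixed function of the profile that returns $u^*$ on every $\epsilon$-equilibrium of every game in the family.*

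*Proof.* Call an evaluator *good* if all its inputs are clean. At most one digit of each kind is unclean, and each such digit spoils at most one evaluator. So at least three evaluators are good, and they compute their labels correctly.

Their points differ by at most $1/32$ in each coordinate, so their values of $\Theta$ differ by at most $5/32<1/4$. The two labels change at alternate multiples of $1/4$. Hence the good evaluators all agree on at least one label.

The corresponding majority unit is then clean, and so are all its digits. The corresponding coordinate is maximal if the common label is 1, and zero if it is 0. By (4), the bottom side has $y$-label 1, the top side has $y$-label 0, and the right side has $x$-label 0. This excludes three of the four cases.

Thus every good evaluator has $x=0$ and $x$-label 0. By (4), $[u^*-y]$ is then not an integer, so $u^*=\lceil y\rceil$. A good evaluator and its value of $y$ can be read from the profile alone. ∎

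**What a small memory can notice.** The next lemma is a Gaussian form of the hide-and-seek bound of [11].

**Lemma 3** *A learner with $s$ bits observes $T$ independent copies of a Gaussian vector with identity covariance. Let $Q$ be the law of its output. Fix $B$ disjoint blocks of coordinates. Let $Q_a$ be the output law when the mean is shifted within block $a$ by a given vector of norm at most $\sigma$. If $\Lambda$ is sufficiently large and $e^{-\Lambda/4}\le\sigma\le1/(10\sqrt\Lambda)$, then*

$$\frac1B\sum_a\mathrm{TV}(Q,Q_a)\le3\sigma\sqrt{\Lambda Ts/B}+2Te^{-\Lambda/4}.$$

*Proof.* Expectations are under the unshifted law. The likelihood ratio of one observation is $L_a=\exp(\sigma_aZ_a-\sigma_a^2/2)$, where $\sigma_a\le\sigma$ and $Z_a$ is a standard Gaussian depending only on block $a$.

The event $E_a=\{|Z_a|\le\sqrt\Lambda\}$ fails with probability at most $e^{-\Lambda/4}$ under either law. On it, $|L_a-1|\le2\sigma\sqrt\Lambda$. Replace $L_a$ by the density

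$$\tilde L_a=1+(L_a-1)\mathbf 1_{E_a}-\mathbf E[(L_a-1)\mathbf 1_{E_a}].$$

This costs at most $2e^{-\Lambda/4}$ in total variation per observation. Moreover $|\tilde L_a-1|\le\rho$, where $\rho=3\sigma\sqrt\Lambda<1/2$.

Condition on the coins and the earlier memory states, and let $X$ be the next memory state. Its likelihood ratio is $\lambda_a=\mathbf E[\tilde L_a\mid X]$. The relative entropy of its unshifted law with respect to its modified law is

$$-\mathbf E\log\lambda_a\ \le\ \mathbf E(\lambda_a-1)^2\ \le\ 2\rho^2I(X;\text{block }a).$$

The first step uses $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$. The second is Pinsker's inequality, applied to the law of the block given $X$.

The blocks are independent, so these mutual informations sum to at most $s$. By the chain rule, the $B$ relative entropies for the whole run sum to at most $2\rho^2Ts$. Pinsker's and Jensen's inequalities finish the proof. ∎

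**Proof of the lower bound.** We may assume $m\le N^2H^3/\epsilon^2$, since otherwise (2) holds. Let $Q_b$ be the law of the vertex obtained by running the learner on $M_b$ and applying the function of Lemma 2, extended arbitrarily to all profiles.

Choose a full matching uniformly, then a uniform encoding $b$, a uniform share $i$ and a uniform right vertex $v$. Obtain $b''$ by deleting the edge at $v$, changing only share $i$. Obtain $b'$ from $b''$ by matching $v$ to the vertex $u^*$ that $b$ missed, again changing only share $i$.

Both $b$ and $b'$ encode full matchings, and they miss different vertices. For fixed $(i,v)$, the map $b\mapsto b'$ is an involution that preserves $b''$. So $(b,b'')$ and $(b',b'')$ have the same distribution.

With probability at least $0.98$, both $b$ and $b'$ are regular. The learner's guarantee then gives $\mathrm{TV}(Q_b,Q_{b'})\ge1/3$. By the triangle inequality,

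$$\mathbf E\,\mathrm{TV}(Q_b,Q_{b''})\ge0.16. \tag{5}$$

We now bound the same quantity from above. Divide the calls into $T$ batches of $\lceil J/q\rceil$ calls, the last possibly shorter. By (3), a reader's *go* transition can be generated as follows. With probability $1-q$, stay. Otherwise choose $j$ uniformly, draw $G\sim\mathcal N(\beta^{i,k}_j,1/\Lambda)$, and choose $\zeta$ with mean $\mathrm{clip}(G)$.

Within a batch, each reader uses each $j$ at most twice in expectation. It uses it more than $\Lambda$ times with probability at most $2^\Lambda/\Lambda!\le e^{-\Lambda}$. There are ten lookup circuits. So a batch can be simulated from $10\Lambda$ independent vectors $\mathcal N(\beta^{i,k},I/\Lambda)$ for each $(i,k)$, together with coins that do not depend on $b$. Over the whole run, this simulation fails with probability at most $mN^2e^{-\Lambda}$.

Apply the orthogonal matrix $(\chi_d(j)/\sqrt J)$ to each vector and multiply by $\sqrt\Lambda$. The coordinates become independent Gaussians of unit variance, with means $\alpha\sqrt{J\Lambda}\,b^{i,k}_d$.

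Fix $b$. The deletion indexed by $(i,v)$ affects only share $i$ at the addresses of $v$ and its partner. These $B=RD$ blocks are disjoint, and each has $20\Lambda w$ coordinates. Each shift therefore has squared norm at most

$$\sigma^2=80\alpha^2J\Lambda^3\le80/\Lambda^2 .$$

For large $C$, Lemma 3 applies, and the truncation and simulation errors total less than $0.01$. With (5) this gives

$$T\ \ge\ \frac{RD}{400\sigma^2\Lambda s}\ =\ \Omega\Big(\frac{R}{\alpha^2\Lambda^4s}\Big).$$

Also $T\ge2$, because the Gaussian laws of a single batch are within $\sigma/2$ in total variation. Hence $m\ge TJ/(2q)$. Substituting the values of $R$, $J$, $q$ and $\alpha$ proves (2). ∎

**Analysis of the indirect algorithm.** The idea is that failures become geometrically rarer from one level to the next. The last batch never causes a repair, so it behaves like fresh data.

Fix a pair, write $p=P_{ia}$, and let $\nu_j$ be the number of failures so far at its level $j$. Define

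$$\Phi_j=Y_j(h_j)-Y_{j-1}(e^{h_j}-1)-\frac{\kappa}{\ell^2}\sum_x\big(e^{\ell^2h_j(x)}-1\big).$$

**Lemma 4** *At all times, $h_j\le1/\ell$ and $\nu_j\tau/\ell^2\le\Phi_j\le3$. If a test $\phi$ passes every level, then*

$$Y_\ell(\phi)\le\mu(\phi)+5\ell\mu(\phi^2)+\ell\tau. \tag{6}$$

*Proof.* The bounds hold initially. Assume they hold before a test. Let $\omega(z)=\int_0^1e^{tz}dt$, so that $e^z-1=z\omega(z)$ and $|\log\omega(z)|\le|z|$. Then

$$\phi_j=e^{h_{j+1}+\dots+h_\ell}\,\phi\prod_{l>j}\omega(\phi_l).$$

Since $e^{4/3}<4$, downward induction gives $|\phi_j|\le4|\phi|$ pointwise. It follows that $\prod_{l\ge j}\omega(\phi_l)$ is within $5\ell|\phi|$ of 1. Thus

$$e^{\phi_j}-1\le e^{h_{j+1}+\dots+h_\ell}(\phi+5\ell\phi^2).$$

Summing (1) over $j$ now gives (6).

Suppose level $j$ fails. By convexity, $e^{\phi_j/\ell^2}-1\le(e^{\phi_j}-1)/\ell^2$. So the update raises $\Phi_j$ by at least

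$$\ell^{-2}\big(Y_j(\phi_j)-Y_{j-1}(\phi_{j-1})-\xi_j(e^{\phi_j}-1)\big)>\tau/\ell^2 .$$

After the update $h_j\le1$, so the first two terms of $\Phi_j$ total at most 2, and $\Phi_j\le3$. Since $\Phi_j\ge0$, we also have $\sum_xe^{\ell^2h_j(x)}\le N+2\ell^2/\kappa\le e^\ell$. This restores $h_j\le1/\ell$. ∎

The algorithm therefore halts within $1+3NA\ell^3/\tau$ rounds. For large $C$, each pair receives at most $T_0=e^{\ell/10}$ tests.

**Lemma 5** *With probability at least $1-\delta$, every test $\phi$ at every pair satisfies $p(\phi)\le Y_\ell(\phi)+p(\phi^2)+\tau$.*

*Proof.* Fix a pair and a batch $j$. Condition on the solver's coins and on all data other than this pair's batch $j$. That batch enters the computation only through this pair's checks at levels $j$ and $j+1$. So the run through any given test is determined by the list of those checks that have failed. There are at most $(2T_0)^k$ such lists of length $k$.

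For a fixed function $\psi$, Markov's inequality applied to $e^{nY_j(\psi)}$ shows that

$$Y_j(\psi)\le p(e^\psi-1)+(k+1)\ell/n \tag{7}$$

fails with probability at most $e^{-(k+1)\ell}$. Take a union bound over pairs, batches, times and lists. For each, include the functions $h_j/2$, $-(e^{h_{j+1}}-1)/6$ and $-\phi$, where defined. With probability at least $1-\delta$, (7) then holds throughout the run for these functions, with $k=\nu_j+\nu_{j+1}$ and $\nu_{\ell+1}=0$.

Let $j\ge2$, and put $v=e^{h_j/2}-1$ and $u=e^{h_j}-1=2v+v^2$. Then $u^2\le6v^2$. Using $e^z-1\le z+z^2$ for $|z|\le1$, we obtain

$$Y_j(h_j)\le2p(v)+2(\nu_j+\nu_{j+1}+1)\ell/n,$$

$$-Y_{j-1}(u)\le-p(u)+p(v^2)+6(\nu_{j-1}+\nu_j+1)\ell/n .$$

On adding these, the terms in $p$ cancel. The last term of $\Phi_j$ is at most $\kappa N/\ell^2$. Lemma 4 and the choices of $n$ and $\kappa$ give

$$100\nu_j\le6\nu_{j-1}+8\nu_j+2\nu_{j+1}+9 .$$

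Hence $\bar\nu_j=\max_{l\ge j}\nu_l$ satisfies $\bar\nu_j\le(\bar\nu_{j-1}+1)/10$. Since $\bar\nu_1\le3\ell^2/\tau$, we get $\nu_\ell<1$. Level $\ell$ therefore never fails, and (7) applies to $-\phi$ with $j=\ell$ and $k=0$. ∎

**Proof of the upper bound.** By Lemmas 4 and 5, every test in the last round satisfies

$$p(\phi)-\mu(\phi)\le p(\phi^2)+5\ell\mu(\phi^2)+2\ell\tau .$$

The test $-12\ell\theta^2f^2$ has magnitude at most $1/(48\ell)$. Applying the inequality to it gives $5\ell\theta^2\mu(f^2)\le6\ell\theta^2p(f^2)+\ell\tau$. Since $\mu(f)=0$, the tests $\pm\theta f$ then give

$$\theta|p(f)|\le7\ell\theta^2p(f^2)+3\ell\tau .$$

Now $p(f^2)\le\mathrm{Var}_p(f)+|p(f)|$ and $7\ell\theta\le7/24$. So $|p(f)|\le10\ell\theta\,\mathrm{Var}_p(f)+5\ell\tau/\theta$. In terms of $V=\widehat V^k$, for every pair,

$$|P_{ia}(V)-\widehat P_{ia}(V)|\le\eta\Big(1+\frac{\mathrm{Var}_{P_{ia}}(V)}{2H}\Big). \tag{8}$$

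We finish with a total-variance argument, as in [2]. Let player $k$ use any strategy in the true game while the others follow $\pi$. Let $i_t$ be the state at time $t$. Let $P_t$ be the transition distribution used at that time, and $\Delta_t$ the corresponding left side of (8). Put $\mathcal E=\mathbf E\sum_t\gamma^{t+1}\Delta_t$.

Given the history up to $i_t$, the mean of $r_t+\gamma\widehat P_t(V)$ is at most $V(i_t)$, with equality if player $k$ follows $\pi$. By telescoping, the player's return is at most $V(i_0)+\mathcal E$. Under $\pi$ it is also at least $V(i_0)-\mathcal E$. It suffices to show that $\mathcal E\le\epsilon/2$ for every strategy.

Let $U=H-V\in[0,H]$. Rewards are nonnegative, so the conditional mean of $U(i_t)-\gamma P_t(U)$ is at most that of $1+\gamma\Delta_t$. Also,

$$\gamma\mathrm{Var}_{P_t}(V)\le\gamma P_t(U^2)-U(i_t)^2+2U(i_t)\big(U(i_t)-\gamma P_t(U)\big).$$

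Multiply by $\gamma^t$, take expectations and sum. The first two terms telescope, leaving

$$\mathbf E\sum_t\gamma^{t+1}\mathrm{Var}_{P_t}(V)\le2H(H+\mathcal E).$$

By (8), $\mathcal E\le\eta(2H+\mathcal E)$. Hence $\mathcal E\le2\eta H/(1-\eta)\le\epsilon/2$. ∎

## 6 Handling Fixed Exploration Policies

Both bounds have counterparts when experience is a single trajectory of a fixed joint policy. Suppose this policy induces an ergodic chain on state-action pairs. Let $\rho_{\min}$ be its smallest stationary probability, and $T_{\rm mix}$ its mixing time to distance $1/4$. Memory is now measured between steps.

**Theorem 2**

- *Let $m$ be the number of calls made by the indirect algorithm. A trajectory of length $O\big((m+T_{\rm mix})\log(2NA/\delta)/\rho_{\min}\big)$ suffices for it to output a stationary $\epsilon$-equilibrium with probability at least $1-2\delta$.*
- *Let $\gamma=1/20$, $N\ge2$, $0<\epsilon<1$ and $\min\{N,\epsilon^{-2}\}\ge\Lambda^7$. There is a family of two-player turn-based games with $N$ states and three actions, in which the uniformly random policy has $\rho_{\min}\ge1/(9N)$ and $T_{\rm mix}=O(1)$, with this property. If a learner with $s\ge N$ bits observes $t\ge N$ steps of that policy and outputs a stationary $\epsilon$-equilibrium with probability at least $3/4$ on each member, then*

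$$t=\tilde\Omega\Big(\frac{N}{\epsilon^2}\cdot\frac Ns\cdot\min\{N,\epsilon^{-2}\}\Big).$$

*Proof.* For the first part, use the first $m$ transitions from each pair. We may regard these as drawn in advance, so they have the law of $m$ calls. It remains to bound the time needed to collect them.

Consider a pair of stationary probability $\rho$. From a stationary start, its count in $t$ steps has mean $t\rho$ and variance at most $2t\rho\sum_{k\ge0}2^{-\lfloor k/T_{\rm mix}\rfloor}=4t\rho T_{\rm mix}$. Take $t=\lceil(2m+64T_{\rm mix})/\rho_{\min}\rceil$. By Chebyshev's inequality, the count is below $m$ with probability at most $1/4$. From any start, $T_{\rm mix}+t$ steps therefore suffice with probability at least $1/2$. Repeat this $\lceil\log_2(NA/\delta)\rceil$ times and take a union bound over pairs.

For the second part, start from the games $M_b$ built for accuracy $C'\epsilon$, with $C'$ a suitable absolute constant. At every state add an action *jump*, which pays $-1$ to both players and moves to a uniformly random state. The map $r\mapsto(r+1)/2$ returns the rewards to $[0,1]$ and changes accuracy only by a factor of two. The uniform policy jumps with probability $1/3$, which gives the stated $\rho_{\min}$ and $T_{\rm mix}$.

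Before rescaling, the Q-value of jumping is at least $17/19$ below that of either other action. An $\epsilon$-equilibrium therefore jumps with probability $O(\epsilon)$ at each state. Moving this probability to *stop* changes all returns, including those of deviations, by $O(\epsilon)$. The result is a $C'\epsilon$-equilibrium of $M_b$.

We may assume $t\le N^3/\epsilon^2$. Except with probability $t(2/3)^\Lambda$, every $\Lambda$ consecutive steps contain a jump. Without a jump, a reader can be reached only through its private chain. So each visit to a reader, apart from at most one at the start, is caused by a distinct recent jump into the reader or its chain. These occupy at most $2\Lambda+2$ states.

Divide the trajectory into windows of $N$ steps. By a Chernoff bound and a union bound, with probability at least $0.99$ no reader is visited more than $O(\Lambda)$ times in any window.

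All transitions other than the readers' are the same throughout the family. A parallel-sampling learner can therefore simulate each window by storing $O(\Lambda)$ calls. It uses $s+O(N\Lambda^2)$ bits and $O(\Lambda t/N)$ calls, and it succeeds with probability at least $2/3$. The claim follows from (2). ∎

On this family the indirect algorithm needs only $\tilde O(N/\epsilon^2)$ steps, so the separation persists under rapidly mixing exploration. Our argument does require that experience be spread across the pairs over time. Whether the gap survives when the learner chooses which pair to sample remains open.
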